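# AFFINE PERTURBATIONS AND FLAT DIRECTIONS DECIDE STRONG STABILITY UNDER AN ABSTRACT CONVEX CONSTRAINT AND THE MANGASARIAN–FROMOVITZ CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Kojima's strong stability for $C^2$ programs with finitely many equality constraints and a constraint $p\in K$, where $K\subset\mathbf R^n$ is any closed convex set. Under the Mangasarian–Fromovitz condition alone, a stationary solution is strongly stable if and only if three things hold: it is isolated, a dense set of small affine perturbations has at most one stationary solution near it, and an algebraic condition holds in the directions where $K$ has no curvature. The last condition is void if $K$ is strongly convex and the objective gradient is not a combination of the constraint gradients. Under the linear independence and regular boundary conditions, the first two requirements can be replaced by injectivity of a single map. This extends Matsumoto's criterion and derives its necessity part from a much weaker hypothesis. Local minimality is not assumed.

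**Keywords:** Nonlinear programming, stationary solution, strong stability, stationary index, metric projection, critical group

## 1. Introduction

Kojima [8] called a stationary solution strongly stable if it persists, uniquely and continuously, under all $C^2$-small perturbations of the data. For finitely many equalities and inequalities he characterized this property by matrices. We consider the program

$$\mathbf{Pro}(f,h):\qquad \text{minimize } f(p)\quad\text{subject to}\quad p\in K,\quad h_i(p)=0\ \ (i=1,\dots,\ell),$$

where $K\subset\mathbf R^n$ is closed and convex and $f,h_i$ are $C^2$.

Matsumoto [12] wrote stationarity as a Lipschitz equation $\psi=0$. His Theorem 4.9 states that strong stability is equivalent to nonsingularity of the generalized Jacobian of $\psi$. It assumes linear independence (LICQ), a regular boundary condition and an infiltrative orientation condition. Necessity is proved by adding suitably chosen quadratic forms to $f$, as in the classical case [7, 8].

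Later work relates strong stability to Lipschitz properties.

- Sun [17] treated local minimizers of semidefinite programs.
- Ma and Sun [10] extended the polyhedral theorem of Dontchev and Rockafellar [3], proving that the Aubin property implies strong regularity over $C^2$-cone reducible sets. They also gave a counterexample with a semialgebraic convex set in $\mathbf R^3$.
- Ouyang and Milzarek [14] determined when this implication holds for definable prox-regular functions.
- Guerra and Tione [6] proved that the Hessian of a $C^{1,1}$ function has constant index if its determinant is uniformly positive.

For nonpolyhedral sets, these results start from a quantitative hypothesis or from stability under perturbations of the Hessian. We start only from uniqueness under affine perturbations, and allow any $K$ and any index.

The reason this suffices is that a linear change of $f$ stretches the normal vector, and so rescales the curvature term in the reduced Hessian. A small eigenvalue in a curved direction would then change the index, and uniqueness forbids that. Two classical prototypes of this idea are the index jump at focal points [13, §6] and the Lipschitz continuity of unique nearest points [4]. Our use of critical groups follows [6]. Adding multiples of the identity to a map is a device used in [9].

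In section 2,

- we define the perturbation classes and reduce stationarity to an equation for a Lipschitz gradient map.

In section 3,

- we state the condition on flat directions and study reduced Hessians along normal rays.

In section 4,

- we characterize strong stability under the Mangasarian–Fromovitz condition alone (Theorem 4.5),
- we give cases in which affine perturbations decide it by themselves (Corollaries 4.6 and 4.7), and
- under LICQ and a rank condition, we obtain a list of equivalences that extends Matsumoto's criterion (Theorem 4.8).

## 2. Preliminaries

We use the following notation.

- $B_\delta$: the closed ball of radius $\delta$ about the origin.
- $\sigma(p)$: the normal cone of $K$ at $p$.
- $x^+=\rho^+(x)$: the projection of $x$ onto $K$, and $x^-=x-x^+$.
- $\partial_B\rho^+(x)$: the set of limits of Jacobians $D\rho^+(x_j)$ with $x_j\to x$.
- $L(p,\lambda)=f(p)+\langle\lambda,h(p)\rangle$, with gradient $\nabla L$ and Hessian $D^2L$ taken in $p$.
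- $\operatorname{nega}(T)$: the number of negative eigenvalues of a symmetric operator $T$.
- $m(T)$: the least singular value of $T$, equal to $+\infty$ on the zero space.

Every $C\in\partial_B\rho^+(x)$ is symmetric with $0\preceq C\preceq I$ [12, Proposition 3.9].

**Definition 2.1** A point $p\in K$ is a *stationary solution* if $h(p)=0$ and $-\nabla L(p,\lambda)\in\sigma(p)$ for some multiplier $\lambda$. Equivalently, $p=x^+$ for a zero $(x,\lambda)$ of
$$\psi(x,\lambda)=\big(\nabla L(x^+,\lambda)+x^-,\ h(x^+)\big).$$

We fix a stationary solution $\bar p$ and translate so that $\bar p=0$. Put
$$A=Dh(0),\quad v(\lambda)=-\nabla L(0,\lambda),\quad H(\lambda)=D^2L(0,\lambda),\quad \Lambda=\{\lambda:v(\lambda)\in\sigma(0)\}.$$

**Definition 2.2** $\bar p$ is *strongly stable* if, for some $\delta>0$, every $(f',h')$ near $(f,h)$ in the $C^2(B_\delta)$ norm has exactly one stationary solution in $B_\delta$, and this solution tends to $\bar p$ as $(f',h')\to(f,h)$.

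The following Mangasarian–Fromovitz condition is assumed throughout.

**Condition 2.3 (MF)** $A^T\mu\in\sigma(\bar p)$ implies $\mu=0$.

For $\theta=(a,b,\Gamma,t)\in\mathbf R^n\times\mathbf R^\ell\times\mathbf R^{\ell\times n}\times\mathbf R$, consider the data
$$f(p)+\tfrac t2\|p\|^2-\langle a,p\rangle,\qquad h(p)+\Gamma p-b. \tag{2.1}$$
Let $\Theta_2$ be the space of all $\theta$. Let $\Theta_1=\{t=0\}$ be the affine perturbations, and let $\Theta_0=\{t=0,\ \Gamma=0\}$.

**Definition 2.4** Let $\Theta$ be one of these spaces. We call $\bar p$ *$\Theta$-simple* if there is $\delta>0$ with two properties.

1. $\bar p$ is the only stationary solution of $\mathbf{Pro}(f,h)$ in $B_\delta$.
2. The parameters $\theta$ for which (2.1) has at most one stationary solution in $B_\delta$ are dense in a neighborhood of $0$ in $\Theta$.

Both properties survive when $\delta$ is decreased. Neither existence of perturbed solutions nor any rate of convergence is required.

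We recall two groups of known results. The first comes from the area formula and degree theory.

**Fact 2.5** ([5]) *Let $\Psi$ be a locally Lipschitz map from an open subset of $\mathbf R^N$ to $\mathbf R^N$.*

*(i) For almost every $w$, the preimages of $w$ avoid a prescribed null set, and $\Psi$ has a nonsingular Jacobian at each of them. For such $w$ and a ball $U$ with $w\notin\Psi(\partial U)$, the degree $\deg(\Psi,U,w)$ is the sum of $\operatorname{sgn}\det D\Psi$ over the preimages in $U$.*

*(ii) If $\det D\Psi\ne0$ almost everywhere, every nonempty open set has an image of positive measure.*

*(iii) If $D\Psi(z)$ exists and is nonsingular, then $z$ is an isolated preimage of $\Psi(z)$, of local degree $\operatorname{sgn}\det D\Psi(z)$. For small $w$, the equation $\Psi(z')=\Psi(z)+w$ has a solution $z'=z+D\Psi(z)^{-1}w+o(\|w\|)$.*

*(iv) If $\Psi$ is one-to-one on a ball, its local degree there is constant and equals $\pm1$.*

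The critical groups of a $C^1$ function $u$ at an isolated critical point $y$ are the relative homology groups
$$C_j(u,y)=H_j\big(\{u\le u(y)\},\ \{u\le u(y)\}\setminus\{y\}\big).$$

**Fact 2.6** ([6, §4.3]) *Let $u$ be $C^1$ near a closed ball $D$ whose center $y$ is its only critical point in $D$.*

*(i) If $u'$ is sufficiently close to $u$ in $C^1(D)$ and has exactly one critical point $y'$ in $D$, then $C_*(u',y')\cong C_*(u,y)$.*

*(ii) If $\nabla u$ has a nonsingular Jacobian at $y$ with $k$ negative eigenvalues, then $C_j(u,y)$ is $\mathbf Z$ for $j=k$ and $0$ otherwise.*

Part (i) is Corollary 4.10 of [6], after translating $y'$ to $y$. Part (ii) follows by comparing rescalings of $u$ with its quadratic part.

The next lemma is known from the theory of maps of bounded length distortion [11]. We include a short proof.

**Lemma 2.7** *Let $G:U\to\mathbf R^n$ be Lipschitz on an open set $U\subset\mathbf R^n$. Suppose that, almost everywhere, $\det DG$ has one fixed nonzero sign and $\|DG^{-1}\|\le\kappa$. If the closed ball of radius $2\kappa\|a-G(y)\|$ about $y$ lies in $U$, then it contains a solution of $G=a$.*

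*Proof.* Minimize $\|G(y')-a\|+\|y'-y\|/(2\kappa)$ over a slightly larger ball. A minimizer $y_1$ lies in the stated ball. Suppose $G(y_1)\neq a$, and let $w$ be the unit vector along $G(y_1)-a$. Minimality gives
$$\langle w,G(y')-G(y_1)\rangle\ge-\tfrac1{2\kappa}\|y'-y_1\|-O(\|y'-y_1\|^2).$$

Put $\til G(y')=G(y')+\frac3{4\kappa}\|y'-y_1\|w$. Then $\langle w,\til G\rangle$ has a strict local minimum at $y_1$. The degree of $\til G$ on a small ball about $y_1$ is constant at values near $\til G(y_1)$. It is zero, since some of these values are omitted.

On the other hand, $\det D\til G$ has the sign of $\det DG$ almost everywhere. By Fact 2.5(i) and (ii), the degree is nonzero. This is a contradiction. □

We now convexify the program. This is a constrained form of the Moreau envelope reduction used, for example, in [14]. Write $\pi=(f',h')$ and $\bar\pi=(f,h)$.

**Lemma 2.8** *There is $r>0$ such that, for every small $\delta>0$, there are an open ball $Y$ about $0$ and a $C^2(B_\delta)$ neighborhood $\mathcal V$ of $\bar\pi$ with the following properties. For $(y,\pi)\in Y\times\mathcal V$, the program*
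$$\mathbf{Pro}\big(f'+\tfrac r2\|\cdot\|^2-\langle y,\cdot\rangle,\ h'\big) \tag{2.2}$$
*has exactly one stationary solution $s(y,\pi)$ in $B_\delta$, and it is an interior point. Its multipliers are uniformly bounded, and the Hessian of its Lagrangian is $\succeq I$. The map $s$ is continuous and $1$-Lipschitz in $y$, with $s(0,\bar\pi)=0$. Moreover $s=-\nabla_yV$ for a continuous function $V(y,\pi)$.*

*The multipliers of stationary solutions of $\mathbf{Pro}(\pi)$ in $B_\delta$ are also uniformly bounded.*

*Proof.* There are $\delta_0,c_0>0$ such that $-g-A'^T\lambda\in\sigma(p)$ implies $\|\lambda\|\le c_0$ whenever
$$p\in K\cap B_{\delta_0},\qquad \|A'-A\|\le\delta_0,\qquad \|g\|\le\|\nabla f(0)\|+1.$$
Otherwise a limit of normalized multipliers would violate MF. Taking $g=0$ shows that MF also holds for these $(p,A')$.

Choose $r$ so that $D^2L+rI\succeq2I$ for $\|p\|\le\delta_0$ and $\|\lambda\|\le c_0$. Choose $\delta\le\delta_0$ so that, on $B_\delta$,
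$$\|Dh-A\|\le\delta_0/2,\qquad \|\nabla f\|+r\delta\le\|\nabla f(0)\|+\tfrac12 .$$
For small $Y$ and $\mathcal V$, the multiplier bound then applies to (2.2) and to $\mathbf{Pro}(\pi)$. The Lagrangian of (2.2) has Hessian $\succeq I$ on $B_\delta$.

Put $F=f'+\frac r2\|\cdot\|^2$. If $p\in B_\delta$ is stationary for (2.2) and $p'\in B_\delta$ is feasible, strong convexity of the Lagrangian and the normal cone inequality give
$$F(p')\ge F(p)+\langle y,p'-p\rangle+\tfrac12\|p'-p\|^2.$$
Thus $p$ is the unique minimizer in $B_\delta$. Adding two such inequalities gives the Lipschitz bound.

By Robinson's theorem on the stability of regular systems [16], the perturbed feasible sets contain points tending to $0$ as $\pi\to\bar\pi$. Hence minimizers in $B_\delta$ exist and tend to $0$ as $(y,\pi)\to(0,\bar\pi)$. After shrinking $Y$ and $\mathcal V$, they are interior points, and so they are stationary by MF [1, Theorem 3.9].

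Uniqueness and bounded multipliers give continuity of $s$. The optimal value $V$ is concave in $y$, with the continuous supergradient $-s$. □

Define
$$G_\pi(y)=y-r\,s(y,\pi)=\nabla_y\big(\tfrac12\|y\|^2+rV(y,\pi)\big).$$
For $p\in B_\delta$ and $y=a+rp\in Y$,
$$p\text{ is stationary for }\mathbf{Pro}(f'-\langle a,\cdot\rangle,h')\iff p=s(y,\pi)\iff G_\pi(y)=a. \tag{2.3}$$
In particular, distinct solutions of $G_\pi(y)=a$ give distinct stationary solutions in $B_\delta$. For a parameter $\theta$, write $\pi_\theta$ for the data (2.1) without the term $-\langle a,p\rangle$.

## 3. Reduced Hessians along Normal Rays

**Definition 3.1** Let $0\preceq C\preceq I$, let $H$ be symmetric, and let $A'$ be an $\ell\times n$ matrix. Put
$$W=\operatorname{range}C\cap\ker A'.$$
The *curvature* $S$ and the *reduced Hessian* $T$ are the symmetric operators on $W$ defined by
$$\langle Sd,e\rangle=\langle(C^{-1}-I)d,e\rangle,\qquad \langle Td,e\rangle=\langle Hd,e\rangle+\langle Sd,e\rangle .$$
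Here $C^{-1}$ is the inverse of $C$ on its range.

Thus $T$ is the matrix $T_{11}$ of [12]. For $d=C\xi\in W$ and $e\in W$,
$$\langle Sd,e\rangle=\langle\xi-d,e\rangle,\qquad \langle Sd,d\rangle\ge\langle(I-C)d,d\rangle\ge0. \tag{3.1}$$

For $\lambda\in\Lambda$ and $C\in\partial_B\rho^+(v(\lambda))$, a *flat direction* is a vector $d\ne0$ with $Cd=d$ and $Ad=0$. We call the following the *flat condition*.

**Condition 3.2** For all $\lambda\in\Lambda$, all $C\in\partial_B\rho^+(v(\lambda))$ and all flat directions $d$:

(a) if $\operatorname{rank}AC=\ell$, then $H(\lambda)d$ is not orthogonal to $\operatorname{range}C\cap\ker A$;

(b) if $\operatorname{rank}AC<\ell$, then $\langle H(\lambda)d,d\rangle\ne0$.

This condition compares no signs or indices. It involves $C$ only through its eigenspaces for the eigenvalues $0$ and $1$.

**Definition 3.3** A *sample* is a triple $\zeta=(x,\lambda,\Gamma)$ such that $C_\zeta=D\rho^+(x)$ exists and $\operatorname{rank}A_\zeta C_\zeta=\ell$, where $A_\zeta=Dh(x^+)+\Gamma$. With $H_\zeta=D^2L(x^+,\lambda)$, Definition 3.1 gives $W_\zeta$, $S_\zeta$ and $T_\zeta$. The *size* of $\zeta$ is
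$$|\zeta|=\|\Gamma\|+\operatorname{dist}\big((x,\lambda),Z\big),\qquad Z=\{(v(\lambda'),\lambda'):\lambda'\in\Lambda\}.$$

The set $Z$ is compact by MF.

**Lemma 3.4** *Let $\zeta=(x,\lambda,\Gamma)$ be a sample and $\alpha>-1$. Then $(x+\alpha x^-,\lambda,\Gamma)$ is a sample with the same space $W_\zeta$ and with reduced Hessian $T_\zeta+\alpha S_\zeta$.*

*Proof.* Put $c=1+\alpha$ and $\Phi_c(x)=x^++cx^-$. Then $\rho^+\circ\Phi_c=\rho^+$, and $\Phi_c$ has the Lipschitz inverse $\Phi_{1/c}$.

The Jacobian $D\Phi_c(x)=C_\zeta+c(I-C_\zeta)$ is nonsingular. Hence $\rho^+$ is differentiable at $\Phi_c(x)$, with Jacobian $C_\zeta(C_\zeta+c(I-C_\zeta))^{-1}$. This matrix has the same range as $C_\zeta$, and its inverse on that range is $I+c(C_\zeta^{-1}-I)$. □

**Lemma 3.5** *Let $\Psi$ be the map*
$$\Psi(x,\lambda)=\big(\nabla L(x^+,\lambda)+\Gamma^T\lambda+(t+r)x^++x^-,\ h(x^+)+\Gamma x^+\big).$$

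*(i) Let $\zeta=(x,\lambda,\Gamma)$ be a sample with $|\zeta|$ and $|t|$ small, and put $(y,b)=\Psi(x,\lambda)$. Then $G_{\pi_\theta}$ is differentiable at $y$. The eigenvalues of its Jacobian are $1$, on $W_\zeta^\perp$, and the numbers $\tau/(\tau+r)$, where $\tau$ runs through the eigenvalues of $T_\zeta+tI$. Each $\tau$ satisfies $\tau+r\ge1$.*

*(ii) For fixed small $(\Gamma,t)$, almost every small $(y,b)$ arises in this way. The size of the sample tends to $0$ as $(y,b,\Gamma,t)\to0$.*

*Proof.* The equation $\Psi(x,\lambda)=(y,b)$ is the stationarity equation of (2.2) for $\pi_\theta$.

(i) Here $(y,b)$ and $x^+$ are small, so $x^+=s(y,\pi_\theta)$ and $H_\zeta+(t+r)I\succeq I$. With $d=C_\zeta\xi$,
$$D\Psi(x,\lambda)(\xi,\mu)=\big((H_\zeta+(t+r)I)d+\xi-d+A_\zeta^T\mu,\ A_\zeta d\big).$$
Suppose this equals $(w,0)$. Then $d\in W_\zeta$, and (3.1) gives $d=Rw$, where
$$R=(T_\zeta+(t+r)I)^{-1}\text{ on }W_\zeta,\qquad R=0\text{ on }W_\zeta^\perp. \tag{3.2}$$
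If $w=0$, then $d=0$ and $\xi=-A_\zeta^T\mu$, so the rank condition gives $\mu=0$. Thus $D\Psi(x,\lambda)$ is nonsingular.

Fact 2.5(iii) and the uniqueness of $s$ now give
$$s(y+w,\pi_\theta)=x^++Rw+o(\|w\|).$$
Hence $DG_{\pi_\theta}(y)=I-rR$.

(ii) By Lemma 2.8, every small $(y,b)$ has a preimage with $x^+=s(y,\pi_\theta)$. By Rademacher's theorem and Fact 2.5(i), for almost every $(y,b)$ the Jacobian $D\rho^+(x)$ exists and $D\Psi(x,\lambda)$ is nonsingular. This forces the rank condition.

As $(y,b,\Gamma,t)\to0$, the multipliers stay bounded and $x^+\to0$. So all cluster points of $(x,\lambda)$ lie in $Z$. □

The operators $S_\zeta$ need not be bounded as $\zeta$ varies. We therefore need an estimate that does not depend on $\|S\|$.

**Lemma 3.6** *Let $T$ and $S$ be real symmetric matrices with $S\succeq0$, and let $\gamma>0$. Suppose that all nonsingular matrices $T+\alpha S$ with $|\alpha|<\gamma$ have the same number of negative eigenvalues. Then*
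$$m(T+i\gamma S)\le3\,m(T).$$

*Proof.* We may assume that $N=(T+i\gamma S)^{-1}$ exists. Then the polynomial $\det(T+\alpha S)$ has finitely many zeros. The ordered eigenvalues are nondecreasing in $\alpha$, so $\operatorname{nega}(T+\alpha S)$ drops at each real zero. There is therefore no zero in $(-\gamma,\gamma)$. It follows that $T$ is nonsingular and
$$\|S^{1/2}T^{-1}S^{1/2}\|\le1/\gamma .$$

For $d=Nw$ we have $\gamma\|S^{1/2}d\|^2=\operatorname{Im}(d^*w)\le\|N\|\|w\|^2$. Since $N^T=N$, this gives
$$\|NS^{1/2}\|^2=\|S^{1/2}N\|^2\le\|N\|/\gamma .$$
Using the resolvent identity twice,
$$T^{-1}=N+i\gamma NSN-\gamma^2NST^{-1}SN.$$
Each term has norm at most $\|N\|$. □

## 4. Criteria for Strong Stability

We begin with necessity. The proof is the two-point construction used in [7], with an additional perturbation of $Dh$ in case (b) of Condition 3.2.

**Proposition 4.1** *If $\bar p$ is strongly stable, the flat condition holds.*

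*Proof.* Suppose that it fails for $\lambda$, $C$ and $d$, and write $H=H(\lambda)$. We first find an arbitrarily small $\Gamma$ and vectors $\xi,\mu$ such that
$$C\xi=d,\qquad (A+\Gamma)d=0,\qquad Hd+\xi-d+(A+\Gamma)^T\mu=0. \tag{4.1}$$

In case (a), $Hd\in\ker C+\operatorname{range}A^T$, and $\Gamma=0$ will do. In case (b), take a unit vector $\mu_0$ with $CA^T\mu_0=0$, and put
$$\Gamma=-\varepsilon\mu_0(Hd)^T,\qquad \mu=\mu_0/\varepsilon,\qquad \xi=d-A^T\mu .$$

Fix these choices, and let $\psi_\Gamma$ be the map $\psi$ for the data $(f,h+\Gamma p)$. Take $x_j\to v(\lambda)$ with $D\rho^+(x_j)\to C$. Choose $s_j\downarrow0$ so fast that the points $p_j=x_j^+$ and $p_j'=(x_j+s_j\xi)^+$ satisfy
$$\Delta_j:=p_j'-p_j=s_jd+o(s_j).$$
Put
$$(a_j,b_j)=\psi_\Gamma(x_j,\lambda),\qquad (a_j',b_j')=\psi_\Gamma(x_j+s_j\xi,\lambda+s_j\mu).$$
By (4.1), these two values differ by $o(s_j)$.

Let $E_j=(b_j'-b_j)\Delta_j^T/\|\Delta_j\|^2$, so that $E_j\to0$. Both $p_j$ and $p_j'$ are zeros of
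$$h_j(p)=h(p)+\Gamma p-b_j-E_j(p-p_j).$$
Choose a quadratic function $\varphi_j$ with $\varphi_j(0)=0$ and
$$\nabla\varphi_j(p_j)=-a_j+E_j^T\lambda,\qquad \nabla\varphi_j(p_j')=-a_j'+E_j^T(\lambda+s_j\mu).$$
The two prescribed gradients differ by $o(\|\Delta_j\|)$, so the symmetric Hessian of $\varphi_j$ can be chosen to tend to $0$.

Now $p_j\ne p_j'$ are both stationary for $\mathbf{Pro}(f+\varphi_j,h_j)$, and both tend to $0$. The data converge in $C^2$ to $(f-\langle\Gamma^T\lambda,p\rangle,\ h+\Gamma p)$. Since $\Gamma$ is arbitrarily small, this contradicts strong stability. □

In the next three propositions, $\delta$ is small enough for both Definition 2.4 and Lemma 2.8.

**Proposition 4.2** *Let $\bar p$ be $\Theta$-simple. There are $\eta>0$ and $k\in\{0,\dots,n\}$ such that*
$$\operatorname{nega}(T_\zeta+tI)=k$$
*whenever $|\zeta|<\eta$, $|t|<\eta$, $(0,0,\Gamma,t)\in\Theta$, and $T_\zeta+tI$ is nonsingular.*

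*Proof.* On a closed ball $D\subset Y$ about $0$, consider
$$u_\theta(y)=\tfrac12\|y\|^2+rV(y,\pi_\theta)-\langle a,y\rangle .$$
This function depends continuously on $\theta$ in $C^1(D)$. By (2.3), the only critical point of $u_0$ is $0$. For a dense set of small $\theta\in\Theta$, the function $u_\theta$ has at most one critical point.

Given $\zeta$ and $t$ as in the statement, define $(y,b)$ as in Lemma 3.5, and put $a=G_{\pi_\theta}(y)$. If $\eta$ is small, then $\theta\in\Theta$ and $y$ are small. The point $y$ is critical for $u_\theta$, and the Hessian there is nonsingular with $\operatorname{nega}(T_\zeta+tI)$ negative eigenvalues.

Since its local degree is nonzero, $u_{\theta'}$ has a critical point $y'$ near $y$ for every $\theta'$ near $\theta$. Choose $\theta'$ in the dense set. Then $y'$ is the only critical point of $u_{\theta'}$ in $D$.

Apply Fact 2.6(i) first on a small ball about $y$, and then on $D$:
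$$C_*(u_\theta,y)\cong C_*(u_{\theta'},y')\cong C_*(u_0,0).$$
By Fact 2.6(ii), the last groups determine $\operatorname{nega}(T_\zeta+tI)$. □

The next proposition turns constancy of the index into a uniform bound.

**Proposition 4.3** *Let $\bar p$ be $\Theta$-simple. If $\Theta\neq\Theta_2$, assume also the flat condition. Then there is $\eta>0$ such that*
$$m(T_\zeta)\ge\eta\qquad\text{whenever }|\zeta|<\eta. \tag{4.2}$$
*For $\Theta=\Theta_0$, the assertion concerns only samples with $\Gamma=0$.*

*Proof.* For $\Theta_2$, an eigenvalue of $T_\zeta$ in $(-\eta,\eta)$ would change $\operatorname{nega}(T_\zeta+tI)$ as $t$ varies. This contradicts Proposition 4.2.

In the other cases, suppose that there are samples $\zeta_j$ with $|\zeta_j|\to0$ and $m(T_j)\to0$. Passing to a subsequence, we have
$$\lambda_j\to\lambda\in\Lambda,\quad H_j\to H(\lambda),\quad A_j\to A,\quad C_j\to C\in\partial_B\rho^+(v(\lambda)).$$

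The vectors $x_j^-$ are bounded. By Lemma 3.4 and Proposition 4.2, there is a fixed $\gamma\in(0,1)$ such that $T_j$ and $S_j$ satisfy the hypothesis of Lemma 3.6 for all large $j$. Hence there are unit vectors $w_j\in W_j+iW_j$ with
$$(T_j+i\gamma S_j)w_j\to0.$$
Taking the imaginary part of the Hermitian product with $w_j$ gives $w_j^*S_jw_j\to0$.

Call a sequence $e_j\in W_j$ *admissible* if $\|e_j\|$ and $\langle S_je_j,e_j\rangle$ are bounded. For such a sequence, the Cauchy–Schwarz inequality gives $e_j^TS_jw_j\to0$, and therefore $e_j^TH_jw_j\to0$.

Let $d_j$ be the longer of the real and imaginary parts of $w_j$. We may assume $d_j\to d\ne0$. Then
$$\langle S_jd_j,d_j\rangle\to0,\qquad \langle H_jd_j,e_j\rangle\to0\quad\text{for every admissible }(e_j).$$
By (3.1), $Cd=d$. Also $Ad=0$, so $d$ is a flat direction. The choice $e_j=d_j$ gives $\langle H(\lambda)d,d\rangle=0$. This contradicts the flat condition if $\operatorname{rank}AC<\ell$.

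Suppose that $\operatorname{rank}AC=\ell$, and let $e=C\xi\in\ker A$. By full rank, there are $\xi_j\to\xi$ with $A_jC_j\xi_j=0$. The sequence $e_j=C_j\xi_j$ is admissible by (3.1), so $\langle H(\lambda)d,e\rangle=0$. Since $e$ was arbitrary, this again contradicts the flat condition. □

**Proposition 4.4** *Let $\bar p$ be $\Theta$-simple with $\Theta=\Theta_1$ or $\Theta_2$, and suppose that (4.2) holds for some $\eta>0$. Then $\bar p$ is strongly stable.*

*Proof.* **Step 1: openness.** Decrease $\eta$ so that Proposition 4.2 applies. For $|\zeta|<\eta$ and $|t|\le\eta/2$, we then have
$$m(T_\zeta+tI)\ge\eta/2,\qquad \operatorname{nega}(T_\zeta+tI)=k.$$

Fix small $(\Gamma,t)$. By Lemma 3.5 and Fubini's theorem, for almost every small $b$ the map $G_{\pi_\theta}$ satisfies the hypothesis of Lemma 2.7. It does so on a fixed ball about $0$, with $\kappa=1+2r/\eta$.

Hence there is $\varepsilon>0$ such that, for $\|y\|<\varepsilon$ and $\|\theta\|<\varepsilon$,
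$$G_{\pi_\theta}(y')=a\quad\text{for some }y'\in Y\text{ with }\|y'-y\|\le2\kappa\|a-G_{\pi_\theta}(y)\|. \tag{4.3}$$
This holds first for almost every $b$, and then for every $b$ by continuity and compactness. We take $\varepsilon$ so small that the density in Definition 2.4 holds for $\|\theta\|<\varepsilon$.

**Step 2: a Lipschitz inverse.** Let $\theta\in\Theta$ with $\|\theta\|<\varepsilon$. Suppose that $G_{\pi_\theta}=a$ has two solutions of norm less than $\varepsilon$. By (4.3), the equation has two solutions for every $\theta'$ near $\theta$. This contradicts simplicity, so there is at most one.

Now apply (4.3) with $a=G_{\pi_\theta}(y')$. For all sufficiently small $y$, $y'$ and $\theta\in\Theta$, we obtain
$$\|y-y'\|\le2\kappa\|G_{\pi_\theta}(y)-G_{\pi_\theta}(y')\|. \tag{4.4}$$

**Step 3: existence and continuity.** Let $\pi_j=(f_j,h_j)\to\bar\pi$ in $C^2(B_\delta)$. By (4.4) and Fact 2.5(iv), $G_{\bar\pi}$ has degree $\pm1$ on a small ball about $0$. Since $G_{\pi_j}\to G_{\bar\pi}$ uniformly there, $\mathbf{Pro}(\pi_j)$ has a stationary solution in $B_\delta$ for large $j$.

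All such solutions tend to $0$. Indeed, their multipliers are bounded, so every cluster point is stationary for $\bar\pi$.

**Step 4: uniqueness.** Suppose that, along a subsequence, $\mathbf{Pro}(\pi_j)$ has two stationary solutions $p\ne p'$ in $B_\delta$, with multipliers $\lambda,\lambda'$. Put $\Delta=p'-p$, $\varphi=f_j-f$, $g=h_j-h$ and
$$\Gamma=Dg(p)+\big(g(p')-g(p)-Dg(p)\Delta\big)\frac{\Delta^T}{\|\Delta\|^2},\qquad b=\Gamma p-g(p).$$
The affine map $q\mapsto\Gamma q-b$ agrees with $g$ at $p$ and $p'$. The differences $\Gamma-Dg(p)$ and $\Gamma-Dg(p')$ are $o(\|\Delta\|)$ as $j\to\infty$.

Thus $p$ and $p'$ are stationary for (2.1), with $t=0$, the same $(b,\Gamma)$, and the respective tilts
$$a=-\nabla\varphi(p)+(\Gamma-Dg(p))^T\lambda,\qquad a'=-\nabla\varphi(p')+(\Gamma-Dg(p'))^T\lambda'.$$
All these parameters tend to $0$, and $a-a'=o(\|\Delta\|)$.

Put $y=a+rp$ and $y'=a'+rp'$. By (2.3), the Lipschitz bound for $s$, and (4.4),
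$$\|\Delta\|\le\|y-y'\|\le2\kappa\|a-a'\|=o(\|\Delta\|).$$
This is impossible. □

**Theorem 4.5** *Let $K$ be any closed convex subset of $\mathbf R^n$, and let $\bar p$ be a stationary solution satisfying MF. The following are equivalent.*

*(i) $\bar p$ is strongly stable.*

*(ii) $\bar p$ is $\Theta_1$-simple, and the flat condition holds.*

*(iii) $\bar p$ is $\Theta_2$-simple.*

*Proof.* Strong stability implies both kinds of simplicity, and it implies the flat condition by Proposition 4.1. Each of (ii) and (iii) implies (i) by Propositions 4.3 and 4.4. □

Call $K$ *strongly convex near $\bar p$* if there is $c>0$ such that
$$\langle v,p'-p\rangle\le-c\|v\|\|p'-p\|^2$$
for all $p,p'\in K$ near $\bar p$ and all $v\in\sigma(p)$. Any intersection of balls of bounded radii has this property, however rough its boundary is.

**Corollary 4.6** *Assume MF and one of the following.*

*(a) $K$ is strongly convex near $\bar p$, and $\nabla f(\bar p)\notin\operatorname{range}A^T$.*

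*(b) For each $\lambda\in\Lambda$, the matrix $H(\lambda)$ is positive or negative definite on $\ker A$.*

*Then $\bar p$ is strongly stable if and only if it is $\Theta_1$-simple.*

*Proof.* In case (a), $v(\lambda)\neq0$ for every $\lambda$. For $x,x'$ near $v(\lambda)$, strong convexity gives
$$\langle x'^--x^-,x'^+-x^+\rangle\ge c\|x^-\|\|x'^+-x^+\|^2 .$$
Differentiating and passing to the limit, we get
$$\langle\xi-C\xi,C\xi\rangle\ge c\|v(\lambda)\|\|C\xi\|^2\qquad\text{for }C\in\partial_B\rho^+(v(\lambda)).$$
So there are no flat directions. In case (b), the flat condition is immediate. □

Case (b) includes strongly concave objectives with affine $h$, over any closed convex set. For general data, the flat condition is redundant except at finitely many shifts of the Hessian.

**Corollary 4.7** *Assume MF, and put $f_t=f+\frac t2\|p-\bar p\|^2$. There are at most $2(n+1)^2$ real numbers $t$ for which $\bar p$ is $\Theta_1$-simple but not strongly stable for $\mathbf{Pro}(f_t,h)$.*

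*Proof.* All these programs have the same samples, with reduced Hessians $T_\zeta+tI$. Proposition 4.2 assigns an index in $\{0,\dots,n\}$ to each exceptional $t$. If there were more than $2(n+1)^2$ exceptional values, then $2n+3$ of them would share an index $k$. Let $t$ be the middle one.

Take a sample of small size. The operator $T_\zeta$ has at most $n$ eigenvalues. So among the chosen values there are $t'<t<t''$ for which $T_\zeta+t'I$ and $T_\zeta+t''I$ are nonsingular. Both have index $k$, so $T_\zeta$ has no eigenvalue in $[-t'',-t']$.

Hence $m(T_\zeta+tI)$ is at least the distance from $t$ to the other chosen values. Proposition 4.4 gives strong stability for $f_t$, a contradiction. □

We turn to the setting of [12]. LICQ means that $\operatorname{rank}A=\ell$ and
$$\operatorname{range}A^T\cap\operatorname{span}\sigma(\bar p)=\{0\}.$$
It implies MF and $\Lambda=\{\bar\lambda\}$. Put $\bar x=v(\bar\lambda)$ and $\bar z=(\bar x,\bar\lambda)$.

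The regular boundary condition requires $\ker C\subset\operatorname{span}\sigma(\bar p)$ for all $C\in\operatorname{conv}\partial_B\rho^+(\bar x)$. Together with LICQ, it implies
$$\operatorname{rank}AC=\ell\qquad\text{for all }C\in\partial_B\rho^+(\bar x). \tag{4.5}$$

Let $T(C)$ be the reduced Hessian of $H(\bar\lambda)$, $A$ and $C$. By [12, Remark 4.3], the generalized Jacobian $\partial\psi(\bar z)$ consists of the matrices
$$J(C)=\begin{pmatrix}H(\bar\lambda)C+I-C&A^T\\AC&0\end{pmatrix},\qquad C\in\operatorname{conv}\partial_B\rho^+(\bar x).$$
By the same remark, if $\operatorname{rank}AC=\ell$, then
$$\operatorname{sgn}\det J(C)=(-1)^\ell\operatorname{sgn}\det T(C). \tag{4.6}$$

The infiltrative orientation condition says that if the determinant has one nonzero sign on the extreme points of $\partial\psi(\bar z)$, then it has that sign on the whole set.

**Theorem 4.8** *Assume LICQ and (4.5). The following are equivalent.*

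*(i) $\bar p$ is strongly stable.*

*(ii) $\psi$ is one-to-one near $\bar z$, and the flat condition holds.*

*(iii) $\bar z$ is an isolated zero of $\psi$ of degree $\pm1$; near $\bar z$, either $\det D\psi\ge0$ almost everywhere or $\det D\psi\le0$ almost everywhere; and the flat condition holds.*

*(iv) $\bar p$ is $\Theta_0$-simple, and the flat condition holds.*

*(v) $\bar z$ is an isolated zero of $\psi$ of degree $\pm1$, and the operators $T(C)$, $C\in\partial_B\rho^+(\bar x)$, are nonsingular with the same number of negative eigenvalues.*

*All of these hold if every matrix in $\partial\psi(\bar z)$ is nonsingular. Under the infiltrative orientation condition, each of them conversely implies that nonsingularity.*

*Proof.* We start with two observations.

First, the stationary solutions near $\bar p$ of nearby programs come from pairs $(x,\lambda)$ near $\bar z$. This holds because the multipliers are bounded and $\Lambda=\{\bar\lambda\}$.

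Second, distinct points near $\bar z$ with the same value of $\psi$ have distinct projections $x^+$. Otherwise there are such pairs tending to $\bar z$ with $x_j^+=x_j'^+$. They satisfy
$$x_j'-x_j=-Dh(x_j^+)^T(\lambda_j'-\lambda_j),\qquad \lambda_j'\ne\lambda_j.$$
The mean value theorem for generalized Jacobians [2, Proposition 2.6.5] gives, in the limit, $CA^T\mu=0$ for a unit vector $\mu$ and some $C\in\operatorname{conv}\partial_B\rho^+(\bar x)$. The matrices are positive semidefinite, so the same equation holds for some element of $\partial_B\rho^+(\bar x)$. This contradicts (4.5).

(i)⇒(ii). Use the second observation and Proposition 4.1.

(ii)⇒(iii). Use Fact 2.5(iii) and (iv).

(iii)⇒(iv). By Fact 2.5(i), almost every small $(a,b)$ has exactly one preimage near $\bar z$. The first observation gives $\Theta_0$-simplicity.

(iv)⇒(v). Let $C=\lim D\rho^+(x_j)$ with $x_j\to\bar x$. By (4.5), $(x_j,\bar\lambda,0)$ is a sample for large $j$. Propositions 4.2 and 4.3 show that $T_j$ has index $k$ and that $m(T_j)\ge\eta$, with $k$ and $\eta$ independent of $C$.

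The matrix $R$ in (3.2) is $C$ times a block of $D\Psi^{-1}$. It therefore depends continuously on the Hessian, the constraint Jacobian and $C$ wherever the rank condition holds. Passing to the limit in $I-rR$, we see that $T(C)$ is nonsingular with index $k$.

By (4.6) and compactness, $\det D\psi$ has one nonzero sign almost everywhere near $\bar z$. The zero $\bar z$ is isolated, because $\bar p$ is isolated and its multiplier is unique. By Fact 2.5(i) and (ii), its degree is nonzero.

If the degree had absolute value at least $2$, almost every small $(a,b)$ would have two preimages with nonsingular Jacobians. These persist for all nearby values. By the second observation, this contradicts $\Theta_0$-simplicity.

(v)⇒(i). A flat direction violating Condition 3.2(a) lies in $\ker T(C)$, so the flat condition holds.

For small $\Gamma$, (4.6) and compactness show that $\det D\psi_\Gamma$ has one nonzero sign almost everywhere in a fixed small ball about $\bar z$. The degree on that ball is $\pm1$ at all small values $(a,b)$. So almost every such value has exactly one preimage. By the first observation, $\bar p$ is $\Theta_1$-simple, and Theorem 4.5 applies.

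Finally, if $\partial\psi(\bar z)$ is nonsingular, Clarke's inverse function theorem [2, Theorem 7.1.1] and (4.6) give (ii). Conversely, every extreme point of $\partial\psi(\bar z)$ has the form $J(C)$ with $C\in\partial_B\rho^+(\bar x)$. Thus (v), (4.6) and the infiltrative orientation condition give nonsingularity. □

Condition (v) is of a familiar kind; compare [15] for semismooth maps and [6] for the index. Conditions (ii)–(iv) are the new ones, since they assume nonsingularity only in flat directions.

For example, under the hypotheses of [12, Theorem 4.9] together with (a) or (b) of Corollary 4.6, Matsumoto's criterion holds exactly when the single map $\psi$ is locally one-to-one. The characterization in [12, Theorem 2.12] requires injectivity for a whole $C^2$ neighborhood of programs.

**Remark 4.9** The following examples show the role of each hypothesis.

(a) *The flat condition cannot be omitted.* Let $\ell=0$ and $v\in\sigma(0)$. Suppose that some $C\in\partial_B\rho^+(v)$ has eigenvalue $1$. The function $f(p)=-\langle v,p\rangle+\|p\|^4$ is strictly convex, so $0$ is $\Theta_1$-simple. Its Hessian at $0$ vanishes, so $0$ is not strongly stable by Proposition 4.1.

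Consequently, for $\ell=0$, linear perturbations decide strong stability for all $f$ with $\nabla f(0)=-v$ if and only if there is no flat direction.

(b) *Isolation cannot be omitted.* Let $K$ be the unit ball of $\mathbf R^3$, let $f=-\frac12\|p\|^2$, and let $\bar p$ be any point of the sphere, without translating. There are no flat directions. Each small tilt $a\neq0$ has at most one stationary solution near $\bar p$, since such a solution must be $\pm a/\|a\|$. Yet the whole sphere is stationary for $a=0$.

Here $\det D\psi=(1-2/\|x\|)^2\ge0$, while the index jumps by two. This is why Proposition 4.2 needs critical groups and not merely the degree.

(c) *Without (4.5), the parameter $\Gamma$ is needed.* Let
$$K=\{p:p_3\ge|p_1|^{3/2}+p_2^2\},\qquad f=p_3-2p_2^2,\qquad h=p_1.$$
LICQ holds at $0$, and $K$ is strongly convex near $0$. Every small perturbation in $\Theta_0$ has exactly one stationary solution near $0$.

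For the constraint $p_1-\varepsilon p_2=0$, the objective on the boundary is $|\varepsilon p_2|^{3/2}-p_2^2$. It has the three critical points $p_2=0$ and $p_2=\pm\frac9{16}\varepsilon^3$.

## 5. Conclusions

For an arbitrary closed convex set and under MF, strong stability is equivalent to isolation, dense uniqueness under affine perturbations, and the flat condition. The flat condition is automatic in the cases of Corollary 4.6, and it is redundant at all but finitely many shifts of the Hessian. Under LICQ and (4.5), it suffices to examine the single map $\psi$.

These criteria are not purely algebraic, because each keeps a count of solutions or a degree. The two-valued example of Ma and Sun [10, §5] shows that signs of determinants cannot replace that count for general $K$. We have not treated the case in which MF fails.
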